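# Learning the Best Option without Timing Assumptions: What a Large Group Cannot Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Zubeldia and Lynch showed that $N$ individuals with $K+1$ memory states each, who observe random peers, all learn the best of $K$ arms except with probability $e^{-\Omega(N)}$. Their individuals are not synchronized, but they do have Poisson clocks of a common rate. We determine what remains when this timing assumption is dropped. A scheduler decides who acts next, and must let everyone act infinitely often. It sees the past, but it is not told the best arm and controls neither the sampled peers nor the rewards. We show:

- For every rule with $m$ states whose nonzero transition probabilities are at least $\rho\le 1/2$, the worst-case failure probability is at least $(\rho/4m)^{m8^m}$, however large $N$ is. Hence no fixed rule learns with probability tending to 1.
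- The double exponential is the right order. A deterministic rule fails with probability $\exp(-2^{\Omega(m)})$ under every such scheduler, as soon as $N\ge m$.
- If the scheduler acts only for a finite initial period and Poisson clocks then take over, the failure probability is still at least $(\rho/N)^{4^m}$ for $N\ge m^3$.

In particular, for rules with probabilities bounded below, $\Theta(\log N)$ states are necessary and sufficient to recover an exponentially small failure probability.

## 1 Introduction

When the members of a group learn from one another, the moments at which they act may depend on what they currently believe:

- Human society: A customer who is content with a brand may not reconsider it for years, while a discontented one asks around every week.
- Insect colonies and robot swarms: An individual may be active in one internal state and idle in another. A robot can also be delayed by its battery, its radio or its other tasks.

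Repeated choice among options with random rewards is modeled by the multi-armed bandit. Its finite-memory version goes back to Robbins [16]. Cover and Hellman [5] proved that a single learner with $m$ states has an error probability bounded away from zero, and that this error decreases at best exponentially in $m$.

A group can do better. Celis, Krafft and Vishnoi [4] analyzed a simple imitation dynamics that runs in synchronous rounds. Su, Zubeldia and Lynch [18] replaced the rounds by independent Poisson clocks of equal rate. They gave a rule with $K+1$ states under which all $N$ individuals learn the best arm with probability $1-e^{-\Omega(N)}$, and they later extended this to networks [19]. Their interpretation is that a large group supplies the memory that its members lack.

Poisson clocks are still a strong assumption, because they make the next individual to act uniformly random whatever the state of the group. The usual notion of asynchrony in distributed computing [12] asks only that everyone act infinitely often. We ask whether any rule extends the guarantee of [18] to that setting.

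There are reasons to expect one. Peers remain uniformly random, and randomization often overcomes asynchrony. Moreover, no schedule can stop the group from collecting the evidence. If each individual tries random arms and records the first that pays, then the best arm is the most frequent record except with probability $e^{-\Omega(N)}$.

**Contributions.** We show that the group cannot reliably act on this evidence.

- For every rule we construct a scheduler under which, with probability bounded below independently of $N$, a constant fraction of the group pulls forever a set of arms that does not depend on the reward parameters (Theorem 3.1). The scheduler confines the decision to a committee of fewer than $m$ individuals.
- We give a rule under which $\Theta(m)$ individuals organize themselves into one learner with $2^{\Theta(m)}$ states, whatever the schedule (Theorem 3.5). The optimal failure probability is therefore $\exp(-2^{\Theta(m)})$ for all $N\ge m$. Communication still amplifies memory exponentially, but on this scale an arbitrarily large group is no better than a group of size $m$.
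- We show that one finite period of asynchrony already rules out exponentially small failure for every fixed rule (Theorem 3.8).

To our knowledge, these are the first bounds for this learning problem under adversarial timing. Section 4 compares them with the closest work and credits the ideas we borrow.

## 2 Model and Algorithm

**Model.** An *instance* is a vector $p\in(0,1)^K$, $K\ge2$, with a unique largest entry. Each pull of arm $k$ gives a fresh $\mathrm{Bern}(p_k)$ reward. The choice $0$ means that no arm is pulled, and it gives reward 0.

All $N$ individuals follow one *rule* with $m\ge2$ states, and they start in the same state. When an individual in state $s$ is woken, it does the following in one step.

1. It samples a peer uniformly from all $N$ individuals, itself included, and reads the peer's state $u$.
2. It draws $c\in\{0,\dots,K\}$ from a distribution depending on $(s,u)$, pulls $c$, and receives a reward $R$.
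3. It draws its new state from a distribution depending on $(s,u,c,R)$.

In [18] the new state may depend only on $(s,c,R)$. Our lower bounds do not need this restriction, and our algorithm obeys it.

A *scheduler* chooses whom to wake next, as a possibly randomized function of the history. It is *fair* if almost surely (a.s.) everyone is woken infinitely often. Poisson clocks of equal rate correspond to the *uniform* scheduler, which always wakes a uniformly random individual.

The *limit set* of an individual is the set of arms in $\{1,\dots,K\}$ that it pulls infinitely often. The individual *learns* if its limit set consists of the best arm alone. The group *fails* if some individual does not learn.

**Learning dynamics: Algorithm.** Our rule has a parameter $h\ge1$. Each individual keeps:

- an arm $a\in\{1,\dots,K\}$;
- a pointer $z\in\mathbb Z_4$, which increases by one at the end of each of its steps;
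- a role from the ordered list *leader, keeper $1$, …, keeper $h$, alarm, releaser, follower*.

Leaders and keepers are called *officers*. A keeper also stores a bit, and a leader also stores a program line. To be *promoted* is to take the next role in the list, with bit 0 if that role is a keeper. Everyone starts as a leader on line RESET, with $a=1$ and $z=0$.

**Algorithm 1.** A woken individual answers one question about its sampled peer.

| Individual | Is the peer… | If yes |
|---|---|---|
| officer, $z$ even | in my role, with a different pointer? | be promoted |
| leader, $z=1$ | an alarm? | go to RESET |
| leader, $z=3$ | (execute the current line below) | |
| keeper $j$, $z$ odd | a leader ordering bit $j$ to be the opposite of my bit? | flip my bit |
| alarm | a leader on RESET? | be promoted |
| releaser | an alarm? | be promoted |
| follower | (the answer is always no) | |

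The leader's lines are as follows, for $1\le j\le h$ and $b\in\{0,1\}$.

| Line | Is the peer… | If yes, go to |
|---|---|---|
| RESET | a releaser? | CLEAR$_1$ |
| CLEAR$_j$ (orders bit $j$ to be 0) | keeper $j$ with bit 0? | CLEAR$_{j+1}$ |
| READ$_{j,b}$ | keeper $j$ with bit $b$? | WRITE$_{j,1-b}$ |
| WRITE$_{j,b}$ (orders bit $j$ to be $b$) | keeper $j$ with bit $b$? | PULL if $b=1$, READ$_{j+1,0}$ if $b=0$ |
| DONE | (the answer is always no) | |

Here CLEAR$_{h+1}$ means PULL, and READ$_{h+1,0}$ means DONE. When READ$_{j,b}$ is executed and the answer is no, the leader goes to READ$_{j,1-b}$. All other negative answers leave the role, line and bit unchanged.

Line PULL asks no question, and the leader pulls arm $a$. On reward 1 it goes to READ$_{1,0}$. On reward 0 it replaces $a$ by the cyclically next arm and goes to CLEAR$_1$.

In every other step the individual chooses $c=0$ if the answer is yes. If the answer is no, it pulls its own arm, except that a non-leader who sees a leader on DONE pulls that leader's arm and adopts it.

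The answer and any adopted arm can be read from $c$, so the new state depends only on $(s,c,R)$. The rule is deterministic. There are $5h+3$ lines, and hence $4K(7h+6)$ states.

**System state.** Now consider an arbitrary rule. We write $s\xrightarrow{u}t$, and call this a *move*, if an individual in state $s$ that observes $u$ goes to $t$ with positive probability. Since $0<p_k<1$, the set of moves does not depend on $p$. Let $\rho=\rho(p)$ be the minimum of $1/2$ and the probabilities of all moves.

Let $V$ be the smallest set that contains the initial state and contains $t$ whenever $s\xrightarrow{u}t$ with $s,u\in V$. Only states of $V$ ever occur. List them as $v_1,\dots,v_n$ in an order in which they are generated, starting with the initial state. Then for each $j$ there is a path of moves from $v_1$ to $v_j$ along which the indices increase, and on which the move into $v_i$ observes a state of index below $i$. Fix one and call it the *standard path* to $v_j$.

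A *configuration* is a multiset $x$ over $V$. Its multiplicities are $x(s)$ and its support is $\operatorname{supp}x$. We write $e_s$ for a single copy of $s$, and $\mathbf 1_C$ for one copy of each state of $C$. A *closed class* of a directed graph is a strongly connected component that no edge leaves.

## 3 Main Results

### 3.1 Limits of Learnability

**Theorem 3.1.** *For every rule with $m$ states and every $N$, there are a fair scheduler and a set $\Sigma$ of arms, neither depending on $p$, with the following property. On every instance $p$, with probability at least*
$$\delta=\Big(\frac{\rho}{4m}\Big)^{m8^m},$$
*at least $\delta N$ individuals have limit set $\Sigma$. In particular, of any two instances with different best arms, there is one on which the group fails with probability at least $\delta$.*

If the rule does not depend on $N$, as is the case for the rule of [18], then neither does $\delta$.

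**Proof Sketch of Theorem 3.1.** The main case is $N\ge 2m$. Put
$$\theta=\frac{\rho}{4m},\qquad \varepsilon=\theta^{2^{m-1}}.$$
The scheduler first makes every state common.

**Lemma 3.2.** *Let $N\ge2m$. There is a finite schedule, independent of $p$, after which, with probability at least $\varepsilon^4$, every state of $V$ has at least $\max\{2,\varepsilon N\}$ holders.*

The scheduler would now like to freeze the group, but fairness forces it to wake everyone. It can undo a reversible move by waking the same individual until it returns. States that can be left irreversibly have to be emptied instead. Their last holders are needed as peers during the emptying, and afterwards they join a committee.

Formally, for $A\subseteq V$ let $\Gamma_A$ be the following directed graph. Its vertices are the configurations of size $|V\setminus A|$. It has an edge from $x$ to $x-e_s+e_t$ whenever $x(s)>0$, $t\ne s$, and $s\xrightarrow{u}t$ for some $u\in A\cup\operatorname{supp}x$. For a closed class $\mathcal C$ of $\Gamma_A$, put
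$$U=A\cup\bigcup_{x\in\mathcal C}\operatorname{supp}x .$$

- The pair $(A,\mathcal C)$ is a *stage* if $A\neq\emptyset$ and every move $s\xrightarrow{u}t$ with $s\in A$ and $u\in U$ has $t\in A$. These moves form a directed graph $H$ on $A$.
- The stage is *final* if every strongly connected component of $H$ is closed.
- The group *is in* the stage if it is split into a *committee*, whose configuration lies in $\mathcal C$, and a *reserve*, which holds only states of $A$ and holds each at least twice.
- It is *densely* in the stage if, in addition, each state of $A$ has at least $\varepsilon N$ reserve holders.

Lemma 3.2 puts the group densely in the stage with $A=V$ and an empty committee.

**Lemma 3.3.** *For every non-final stage $(A,\mathcal C)$ there are a stage $(A',\mathcal C')$ with $A'\subsetneq A$ and a scheduling strategy, both independent of $p$, with the following properties. If the group is in $(A,\mathcal C)$, the strategy stops a.s. If the group is densely in $(A,\mathcal C)$, it ends densely in $(A',\mathcal C')$ with probability at least $\varepsilon^{2\cdot4^m}$.*

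The committee needs to observe its own members, and each such observation has probability of order $1/N$. The bound is free of $N$ because these factors are the same on every instance and for every dense reserve.

**Lemma 3.4.** *For every final stage $(A,\mathcal C)$ and every $s^*\in A$, there are a set $\Sigma$ and a scheduler, both independent of $p$, with the following property. If the group starts in this stage, the scheduler is fair, and a.s. every reserve holder of $s^*$ has limit set $\Sigma$.*

At most $m-1$ applications of Lemma 3.3 lead to a final stage, where Lemma 3.4 applies. Appendix B contains the full proof. ∎

### 3.2 What Can Still Be Learned

**Theorem 3.5.** *Let $N\ge h+2$ and let $k^*$ be the best arm. Under Algorithm 1 and any fair scheduler, with probability at least*
$$1-\sum_{k\ne k^*}\Big(\frac{p_k}{p_{k^*}}\Big)^{2^h},$$
*every individual eventually pulls $k^*$ at each of its steps.*

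**Proof Sketch of Theorem 3.5.** Surplus officers are promoted until each officer role has one holder. The keepers then form an $h$-bit counter. The leader uses it to settle on the first arm that pays $2^h$ times in a row.

While duplicates exist, the scheduler can corrupt this computation, so every surplus individual restarts it as an alarm. A leader on RESET waits for a releaser, and a waiting alarm causes all releasers to retire. The scheduler therefore cannot postpone a restart forever. The last restart occurs at a stopping time, so the scheduler cannot bias the computation that follows it. Appendix C contains the full proof. ∎

Fix an instance $p$ and a number $\beta\in(0,1]$. Consider the $m$-state rules whose choice and update probabilities are all either 0 or at least $\beta$. For each, take the worst failure probability over all fair schedulers and all relabelings of the arms. Let $F(m,N)$ be the infimum of this quantity over the rules.

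**Corollary 3.6.** *As $m\to\infty$, uniformly in $N\ge m$,*
$$F(m,N)=\exp\big(-2^{\Theta(m)}\big),$$
*with constants depending only on $p$ and $\beta$. Thus the number of states needed is $\Theta(\log\log N)$ for failure probability $1/N$, and $\Theta(\log N)$ for failure probability $e^{-\Theta(N)}$.*

*Proof.* For the lower bound, apply Theorem 3.1 with $\rho\ge\beta^2\min_k\min\{p_k,1-p_k\}$. For the upper bound, apply Theorem 3.5 with the largest $h$ such that $4K(7h+6)\le m$. ∎

**Remark 3.7.** Theorem 3.1 depends on the fact that, as in [18], being observed does not change a peer's state. Suppose that both parties could update, and let $K=2$. Each individual pulls random arms until one pays, takes that arm as a *strong* vote, and from then on pulls its current vote. The votes run the four-state majority protocol (see [9]): opposite strong votes that meet both become weak, and a weak vote copies the arm of any strong vote it sees. Under every fair scheduler the initial votes are i.i.d., and a strict majority a.s. takes over. The failure probability is then $e^{-\Omega(N)}$, with five states.

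### 3.3 Transient Asynchrony

The scheduler of Theorem 3.1 interferes forever. In the spirit of partial synchrony [10], call a scheduler *eventually uniform* if it is the uniform scheduler after an a.s. finite stopping time.

**Theorem 3.8.** *Let $N\ge m^3$, and take any rule with $m$ states and any two instances with different best arms. There is an eventually uniform scheduler under which, on one of the two instances, the group fails with probability at least $(\rho/N)^{4^m}$.*

**Proof Sketch of Theorem 3.8.** Write $x\Rightarrow y$ if a sequence of moves, each observing a state present at the time, leads from $x$ to $y$.

**Lemma 3.9.** *If $x\Rightarrow y$, then $x'\Rightarrow y'$ for some $x'\le x$ and $y'\le y$ that have size at most $|V|$ and the same supports as $x$ and $y$, respectively.*

Suppose that the rule can permanently abandon the best arm. By the lemma, a core of at most $m$ individuals can carry out the run that does so. The scheduler first moves everyone else into suitable final states, which succeeds with probability 1. Only the moves of the core require luck. If the rule cannot abandon that arm, it fails on the other instance. Appendix D contains the full proof. ∎

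## 4 Concluding Remarks

We determined, up to the constant in $2^{\Theta(m)}$, how well a bounded-memory group can learn when only fairness is assumed. The results relate to earlier work as follows.

- **Learning with bounded memory.** The papers [4, 18, 19] analyze particular rules under synchronous rounds or Poisson clocks. Applying the Cover–Hellman argument [5] to the whole group gives a lower bound that vanishes as $N$ grows. Our scheduler makes an argument of that kind apply to a committee whose size is independent of $N$.
- **Impossibility of majority.** Protocols that communicate by observation cannot stably compute majority [2]. Czerner, Guttenberg, Helfrich and Esparza [7] proved the same for deterministic distributed automata under fair adversarial selection. Both results concern computation without error, so they do not exclude success with high probability. Indeed, the rule of [18] communicates only by observation. Theorem 3.1 allows error and lets individuals sample the true state frequencies.
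- **Adversarial schedules.** Istrate, Marathe and Ravi [15] studied particular game dynamics under adversarial schedulers, including schedulers that select only one participant. Schwartzman and Sudo [17] studied population protocols under a mixture of adversarial and random steps. Our lower bounds cover all rules.
- **Borrowed ideas.** Lemma 3.2 is a scheduled version of Doty's theorem [8] that every producible state becomes common. Lemma 3.9 is a variant, for models with self-observation, of the pruning theorem of Esparza, Raskin and Weil-Kennedy [11]. The exchange between leader and keepers follows their simulation of a tape. Appendix D saturates a configuration and adds individuals to the large coordinates of a stable one, as in [6, 7]. Restarting during a leader election goes back to [1], and tests based on runs are classical [16, 3].

Several questions remain open. Our schedulers are adaptive, and we do not know the answer for schedules fixed in advance. We do not know whether polynomially small failure is attainable in the setting of Theorem 3.8. Finally, the bound of Theorem 3.1 vanishes if a rule is given $N$ and uses probabilities that tend to zero with it.

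## Appendix A Absorption Probabilities

Consider a finite Markov chain and a set $W$ of states that can be reached from every state. A *$W$-forest* assigns to each state outside $W$ an arrow to another state, in such a way that no cycle is formed. Its weight is the product of the transition probabilities of its arrows.

**Proposition A.1** ([14, Chapter 6, §3]). *Let $x\notin W$ and $y\in W$. The probability that the chain started at $x$ first enters $W$ at $y$ equals the total weight of the $W$-forests that lead from $x$ to $y$, divided by the total weight of all $W$-forests.*

**Lemma A.2.** *Let $\Gamma$ be a loopless directed graph with at most $T$ vertices and positive edge weights $w$, and let $x$ be a vertex. There is a closed class $\mathcal C$, reachable from $x$ and determined by $(\Gamma,w,x)$, with the following property. Suppose that the transitions between distinct states of a Markov chain are exactly the edges of $\Gamma$, and that their probabilities satisfy*
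$$a\,w(e)\le P(e)\le b\,w(e),\qquad 0<a\le b.$$
*Then the chain started at $x$ enters $\mathcal C$ with probability at least $(a/b)^T/T$.*

*Proof.* Let $W$ be the union of the closed classes. If $x\in W$, take its class. Otherwise weigh the $W$-forests using $w$. There are at most $T$ closed classes, so for some class $\mathcal C$ the forests leading from $x$ to $\mathcal C$ carry at least a fraction $1/T$ of the total weight.

All $W$-forests have the same number $r\le T$ of arrows. Replacing $w$ by $P$ therefore multiplies each forest weight by a number in $[a^r,b^r]$. Now apply Proposition A.1. ∎

## Appendix B Limits of Learnability

### B.1 Proof of Lemma 3.2

Assign to each $v_j$ two blocks of $g=\lfloor N/2m\rfloor\ge N/4m$ individuals, with all blocks disjoint. For $j=2,\dots,n$ in turn, take the members of the two blocks of $v_j$ one after another. Wake each as many times as the standard path to $v_j$ has moves.

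Put $\varepsilon_j=\theta^{2^{j-1}}/\rho$. This sequence is decreasing, and $\varepsilon_j\ge\varepsilon$ for $j\le m$. Call $j$ *good* if each of its two blocks ends with a holder of $v_j$, and together they end with at least $\varepsilon_jN$ holders. The index 1 is good, since $\varepsilon_1=1/4m$.

Suppose that $1,\dots,j-1$ are good. On the standard path to $v_j$, the move into $v_i$ then has probability at least $\rho\varepsilon_{i-1}$. So, given the past, each member follows the whole path with probability at least
$$\pi_j=\prod_{i<j}\rho\varepsilon_i=\theta^{2^{j-1}-1}.$$
A random variable in $[0,1]$ with mean at least $\pi_j$ is at least $\pi_j/2$ with probability at least $\pi_j/2$. Apply this to the fraction of successful members of the first block, and then of the second.

With probability at least $(\pi_j/2)^2\ge\theta^{2^j}$, both fractions are at least $\pi_j/2$. Each block then contains a holder, and together they contain at least $\pi_jg\ge\varepsilon_jN$, so $j$ is good. Hence all indices are good with probability at least $\theta^{2^{m+1}}=\varepsilon^4$. ∎

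### B.2 Steering

Let $(A,\mathcal C)$ be a stage. Suppose that the committee's configuration lies in $\mathcal C$ and that all reserve states lie in $A$. Suppose also that one reserve holder of each state of $A$ has been chosen as an *anchor*. To *steer* a reserve individual $i$ that is not an anchor, repeatedly wake a uniformly random individual among $i$ and the committee.

Everyone else is idle, so the pair (state of $i$, configuration of the committee) is a finite Markov chain. While the pair is $(s,x)\in A\times\mathcal C$, the states present in the group are exactly $A\cup\operatorname{supp}x$. The committee thus moves along the edges of $\Gamma_A$, and $i$ moves along edges of $H$. In particular, the pair stays in $A\times\mathcal C$.

The committee can reach every element of $\mathcal C$ while $i$ is idle. It can therefore display any state of $U$ that $i$ needs to observe, and every edge of $H$ can be used. We obtain two facts.

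- **(S1)** If the component of $H$ containing the state of $i$ is not closed, then $i$ leaves it a.s.
- **(S2)** If that component $D$ is closed, then the pair is an irreducible chain on $D\times\mathcal C$.

### B.3 Proof of Lemma 3.3

Since the stage is not final, some edge of $H$ joins two components. Following such edges backwards, we find a component $C$ that is not closed and that no edge enters from $A\setminus C$. Put $A'=A\setminus C$, which is nonempty. Fix $x_0\in\mathcal C$. The strategy has three steps.

1. Choose anchors. Steer each non-anchor reserve individual whose state is in $C$ until it leaves $C$. This ends a.s. by (S1), and no state of $A'$ loses a holder.
2. Wake uniformly random committee members until their configuration is $x_0$. Then transfer the anchors of $C$ to the committee. Its configuration is now $x_1=x_0+\mathbf 1_C$, a vertex of $\Gamma_{A'}$, and the reserve holds exactly the states of $A'$.
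3. Wake uniformly random committee members until their configuration lies in a closed class of $\Gamma_{A'}$.

*Every closed class $\mathcal C'$ reachable from $x_1$ gives a stage $(A',\mathcal C')$.* We claim that each vertex reachable from $x_1$ has the form $x+y$, with $x\in\mathcal C$ and $\operatorname{supp}y\subseteq A$. This holds for $x_1$. At such a vertex, every observed state lies in $A\cup\operatorname{supp}x\subseteq U$. A move in the part $x$ is therefore an edge of $\Gamma_A$ and stays in $\mathcal C$. A move in the part $y$ is an edge of $H$ and stays in $A$. This proves the claim.

The set $U'$ associated with $(A',\mathcal C')$ is thus contained in $U$. A move from $A'$ that observes a state of $U'$ is then an edge of $H$. It cannot enter $C$, so it stays in $A'$.

*Choice of $\mathcal C'$.* Give the edge $x\to x-e_s+e_t$ of $\Gamma_{A'}$ weight $w=1$ if $s\xrightarrow{u}t$ for some $u\in A'$, and weight $w=1/N$ otherwise. The committee has at most $m$ members, so $\Gamma_{A'}$ has at most $T=4^m$ vertices. Let $\mathcal C'$ be the class that Lemma A.2 assigns to $(\Gamma_{A'},w,x_1)$. It does not depend on $p$.

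Suppose that the group started densely in its stage, and condition on the history before step 3. The reserve is idle during that step, so the committee is a Markov chain on $\Gamma_{A'}$.

- An edge of weight 1 has probability between $\rho\varepsilon/m$ and 1.
- An edge of weight $1/N$ requires sampling a committee member, so its probability lies between $\rho/(mN)$ and $m/N$.

Lemma A.2 applies with $a=\rho\varepsilon/m$ and $b=m$. The committee enters $\mathcal C'$ with probability at least
$$\frac1T\Big(\frac{\rho\varepsilon}{m^2}\Big)^T\ge\Big(\frac{\rho\varepsilon}{2m^2}\Big)^T\ge\varepsilon^{2T},$$
where we used $\varepsilon\le\theta^2\le\rho/(2m^2)$. ∎

### B.4 Proof of Lemma 3.4

Let $D^*$ be the component of $s^*$ in $H$. Let $\Sigma$ be the set of arms that are chosen with positive probability for some own state in $D^*$ and some observed state in $U$.

The scheduler works in rounds. In each round it picks a uniformly random individual $i$. If $i$ is on the committee, it is woken once. Otherwise let $s$ be its state and $D$ the component of $s$, and proceed as follows.

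1. Choose anchors other than $i$. This is possible because $s$ has two reserve holders.
2. Pick a uniformly random element of $D\times\mathcal C$, and steer $i$ until the pair equals it.
3. Wake $i$ once, and then steer it until its state is $s$ again.

By (S2), each round ends a.s. At its end every reserve individual has its former state, and the committee is in $\mathcal C$. The scheduler is fair, since everyone is picked infinitely often a.s.

A reserve holder of $s^*$ stays in $D^*$ and observes only states of $U$, so it pulls only arms of $\Sigma$. In each round it pulls any given arm of $\Sigma$ with conditional probability at least a fixed positive number. Its limit set is therefore $\Sigma$ a.s. ∎

### B.5 Proof of Theorem 3.1

Let $N\ge2m$. Starting from $A=V$ and the empty committee, Lemma 3.3 defines a sequence of stages that does not depend on $p$. It reaches a final stage after at most $m-1$ steps. Fix a state $s^*$ in the set $A$ of that stage, and take $\Sigma$ from Lemma 3.4.

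The scheduler runs the schedule of Lemma 3.2, then the strategies of Lemma 3.3, and then the scheduler of Lemma 3.4. If the group is not in the intended stage after one of these parts, it switches to the uniform scheduler for good. It is fair, and it does not depend on $p$, because density is used only in the analysis.

The group arrives densely in the final stage with probability at least
$$\varepsilon^{4+2(m-1)4^m}\ge\varepsilon^{2m4^m}=\theta^{m8^m}=\delta .$$
In that case at least $\varepsilon N\ge\delta N$ individuals have limit set $\Sigma$.

Now let $N<2m$, and use the uniform scheduler. The state of individual 1, together with the configuration of the others, is a Markov chain with at most $m2^{N+m-2}\le m8^m/8$ states. Its transition graph does not depend on $p$, and each transition has probability at least $\rho/N^2\ge\theta^2$.

Fix a reachable closed class, and let $\Sigma$ be the set of arms that individual 1 can pull in it. The chain follows a shortest path to this class with probability at least $\delta$, and individual 1 then has limit set $\Sigma$ a.s. One individual suffices, because $\delta N\le1$.

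Finally, $\Sigma=\{k\}$ holds for at most one arm $k$. This gives the last assertion. ∎

## Appendix C Proof of Theorem 3.5

We repeatedly use the following consequence of Lévy's conditional Borel–Cantelli lemma. Almost surely, if an individual infinitely often asks a question to which some current peer would give the answer yes, then it infinitely often receives that answer. Indeed, each such step succeeds with conditional probability at least $1/N$.

**The roles stabilize.** Roles only advance, so there are finitely many promotions. Consider the roles after the last one.

Suppose that $i\neq i'$ share an officer role. Call a step of either one a *check* if the pointer of the acting individual is even. By fairness there are infinitely many checks. Suppose that $i$ makes a check while both pointers equal $z$. The next step of $i'$ would itself be a check, so at the next check the pointer of $i'$ is still $z$, while that of $i$ is $z+1$ or $z+2$. Hence infinitely many checks are made with different pointers. One of them a.s. causes a promotion, a contradiction.

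An officer is promoted only on seeing another individual in its role. So an officer role, once occupied, stays occupied. Since $N\ge h+2$, someone has passed through all the officer roles. Each of them therefore has exactly one holder.

Suppose that an alarm remains. Then no releaser remains, because it would eventually see the alarm and be promoted. The leader eventually sees the alarm with $z=1$ and goes to RESET, which it cannot leave. The alarm then sees it and is promoted, a contradiction.

**The last restart.** Let $\tau$ be the first time at which exactly $h+1$ individuals are officers or alarms. This is a stopping time, and we have just shown that it is a.s. finite.

The number of officers and alarms starts at $N>h+1$, and it falls only when an alarm is promoted. So at time $\tau$ an alarm has just seen a leader on RESET and become a releaser. That individual has passed through every officer role, so all these roles are occupied.

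Consequently, at time $\tau$ each officer role has one holder, there is no alarm, a releaser exists, and the leader is on RESET. After $\tau$ nobody is promoted and the leader is never sent back to RESET.

**The computation.** After $\tau$, the bit of keeper $j$ changes only while the leader's current line orders it, and only to the ordered value. Each wait in the program therefore ends a.s., and each READ finds the current bit.

The CLEAR lines set the counter to zero. The READ and WRITE lines add one in binary, and they reach DONE on overflow. Thus the leader performs *trials* of the arms in cyclic order. A trial ends at the first reward 0, or succeeds after $L=2^h$ rewards equal to 1. The first successful trial leads to DONE.

Given the past, a trial of arm $k$ succeeds with probability $p_k^L$, whatever the scheduler does. So DONE is reached a.s. Between two trials of an arm $k\ne k^*$ there is an unsuccessful trial of $k^*$. The probability of settling on $k$ is therefore at most
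$$\sum_{r\ge0}(1-p_{k^*}^L)^r\,p_k^L=(p_k/p_{k^*})^L .$$

Once the leader is on DONE, every answer in the group is no. Each other individual eventually samples the leader, adopts its arm, and pulls that arm at every later step. ∎

## Appendix D Transient Asynchrony

### D.1 Proof of Lemma 3.9

We use the minimum-flow form of the max-flow min-cut theorem (see [13]). Consider a network with no arcs into the source, nonnegative integer lower bounds, and integer or infinite upper bounds. If it has a feasible flow, then the minimum value of such a flow is attained by an integer flow. This value equals the maximum, over all source–sink cuts, of the sum of the lower bounds of the forward arcs minus the sum of the upper bounds of the backward arcs.

Let $x=x_0,\dots,x_r=y$ be a run whose $j$th move is $s_j\xrightarrow{u_j}t_j$, with $s_j\ne t_j$. Take nodes $(v,j)$ for $v\in V$ and $0\le j\le r+1$. Merge those with $j=0$ into a source and those with $j=r+1$ into a sink. There are two kinds of arcs.

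- For $0\le j\le r$, the arc $(v,j)\to(v,j+1)$ has lower bound $\min\{1,x_j(v)\}$. Its upper bound is $x_j(v)$ if $j\in\{0,r\}$, and infinite otherwise.
- For $1\le j\le r$, the arc $(s_j,j)\to(t_j,j)$ has bounds $0$ and $\infty$.

The run itself gives a feasible flow.

For each $v$, the arcs of the first kind form a path from source to sink. Its first and last arcs cannot cross a cut backwards, and its other arcs have infinite upper bounds. A cut of finite value is therefore crossed exactly once by each of these $|V|$ paths, so its value is at most $|V|$. Hence there is an integer feasible flow of value at most $|V|$.

Let $x'_j(v)$ be this flow on the arc $(v,j)\to(v,j+1)$. Then $\operatorname{supp}x'_j\supseteq\operatorname{supp}x_j$, and $x'_j$ arises from $x'_{j-1}$ by moving some individuals from $s_j$ to $t_j$. These moves are allowed: if $u_j\ne s_j$, then $u_j$ is present throughout, and if $u_j=s_j$, each mover can observe itself. Take $x'=x'_0$ and $y'=x'_r$. ∎

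### D.2 Proof of Theorem 3.8

Let $k$ be the best arm of the first instance. Call a configuration *dead* if arm $k$ cannot be pulled in any configuration reachable from it.

A sub-configuration of a dead configuration is dead, because extra individuals may stay idle. Conversely, whether $k$ can be pulled depends only on the support. By Lemma 3.9, a configuration that is not dead therefore has a sub-configuration of size at most $m$ that is not dead.

The scheduler can *attempt* any move whose observed state is present, by waking the intended mover. The attempt succeeds with probability at least $\rho/N$. The scheduler becomes uniform when an attempt fails or when its plan is complete.

Let $z$ be the configuration with $m^2$ individuals in each of $v_2,\dots,v_n$ and all others, at least $m^2$ of them, in $v_1$. Using standard paths in order, it is reached from the initial configuration in at most $m^4/2\le4^m$ moves.

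*Case 1: no dead configuration is reachable from $z$.* The plan is to attempt the moves leading to $z$. If they succeed, then under the uniform scheduler arm $k$ is a.s. pulled infinitely often. The group then fails on the second instance.

*Case 2: $z\Rightarrow y$ for some dead $y$.* Let $S=\{s:y(s)\ge m\}$. We record three facts.

1. Every configuration that is at most $y$ outside $S$ is dead, since its sub-configurations of size at most $m$ are at most $y$.
2. From every $v\in V$ there is a path of moves to $S$ that observes only states of $V$. Indeed, at least $m^2$ individuals start the run in $v$, and at most $m(m-1)$ individuals end outside $S$.
3. By Lemma 3.9, $\mathbf 1_V\Rightarrow y'$ for some $y'\le y$. A shortest such run has fewer than $\binom{2m-1}{m}\le4^{m-1}$ moves.

The plan begins by attempting to place one individual in each state of $V$, which takes at most $m^2/2$ moves. Call these individuals the core. Keeping the core idle, wake each other individual until its state lies in $S$. All of $V$ is present, so this ends a.s. by fact 2. Finally, attempt the run of fact 3 with the core.

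There are at most $m^2/2+4^{m-1}\le4^m$ attempts. If they all succeed, the resulting configuration is dead by fact 1, and the group fails on the first instance.

In both cases the failure probability is at least $(\rho/N)^{4^m}$. ∎
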